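\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\ut}{\widetilde{u}}
\newcommand{\ct}{\widetilde{\chi}}

\title{\textbf{Clean Samples from Locally Perturbed Data:\\ Constant-Rate Purification of Markov Random Fields\\ and Data Irrecoverability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that perturbed samples of an unknown high-dimensional graphical model can be turned into clean samples at a constant rate, although the perturbed records themselves cannot be recovered. Consider a Markov random field on a known graph with $p$ vertices and bounded degree, and pass every entry of every sample through a known noisy channel. From $O(n+\log(p/\delta))$ such samples we produce $n$ samples whose joint law is within total variation $\delta$ of $n$ independent noiseless ones. This holds for discrete fields at every fixed temperature under every invertible channel, and for well-conditioned Gaussian fields under Gaussian noise of any fixed variance. It applies far below the sample size needed to learn the distribution. Hence \emph{every} procedure that uses at least $\log p$ clean samples can be run on perturbed data at a constant-factor cost, with an arbitrarily small constant loss in success probability. If the graph is unknown and its edges have strength at least $\beta$, then $O(n+\beta^{-2}\log p)$ samples suffice. We prove matching lower bounds in both settings.
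\end{abstract}

\section{Introduction}

People who do not trust a data collector can add noise to their records before handing them over. The basic question about this practice is how much the noisy data are still worth. Under local differential privacy for whole records the answer is discouraging in high dimension: estimating the means of $p$ independent signs already takes order $p$ times more samples \cite{DR19}.

Li and Honorio \cite{LH18} proposed a weaker goal, \emph{data irrecoverability}, which can be met by adding noise of constant strength to each attribute. A related per-attribute notion of privacy is studied in \cite{AG25}. For several regularized loss minimizers, starting with maximum likelihood for discrete and Gaussian Markov random fields (MRFs), Li and Honorio showed that suitable noise changes a bound on the excess loss by only a constant factor. They left open the corresponding statements for parameter, support and sign recovery.

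Other work on noisy graphical models also proceeds one task at a time. Loh and Wainwright \cite{LW12} correct sparse regression and Gaussian graphical model estimation for noisy or missing entries. The graph of a discrete MRF can be learned under small noise \cite{BMS13} and under erasures \cite{HKM17}. Goel, Kane and Klivans \cite{GKK19} efficiently learn the graph of an Ising model from $O(\log p)$ samples with flipped or missing entries. Each of these results analyzes a particular estimator. They give no guarantee for an arbitrary test, confidence set, nonconvex learner or model selection rule.

We ask whether the constant-factor phenomenon holds for all tasks at once. In Le Cam's comparison of experiments \cite{LC64}, this amounts to simulating clean samples from perturbed ones, which we call \emph{purification}. Two natural approaches fail. One cannot denoise the records, because they are irrecoverable. One cannot first learn the distribution in total variation, because that takes $\Omega(p)$ samples even without noise \cite{DMR20}.

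Several earlier lines of work transform samples without learning their distribution. Sampling correctors \cite{CGR18} repair a source that is already close to a structured class. Here the clean and perturbed laws can be nearly singular. Sample amplification \cite{AGSV20} enlarges a clean dataset. Lou, Bresler and Pananjady \cite{LBP24} change the noise in location models by means of signed kernels. Moitra, Mossel and Sandon \cite{MMS21} sample from censored high-temperature MRFs, with a guarantee in transportation distance. We know of no earlier result that removes noise from a dependent high-dimensional model, in total variation, with fewer samples than variables.

\paragraph{Contributions.}
We show that for bounded-degree MRFs a perturbed sample is worth a constant fraction of a clean one.
\begin{itemize}
\item First, $O(n+\log(p/\delta))$ perturbed samples yield $n$ clean samples up to total variation $\delta$. For discrete MRFs this holds \emph{\textbf{at every temperature and for every invertible channel}} (Theorem~\ref{thm:discrete}). No correlation decay is assumed. It also holds for Gaussian MRFs (Theorem~\ref{thm:gauss}).
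\item Second, purification takes polynomial time for Gaussian MRFs at every noise level, and for discrete MRFs at every temperature when the noise is below a constant (Theorem~\ref{thm:efficient}).
\item Third, an unknown graph with edges of strength at least $\beta$ costs an additive $O(\beta^{-2}\log p)$ samples (Theorem~\ref{thm:unknown}). \emph{\textbf{Both sample bounds are optimal up to constants}} (Theorem~\ref{thm:lower}).
\item As a result, \emph{\textbf{every guarantee for clean data transfers to perturbed data}}, including norm consistency, sparsistency and sign consistency (Corollary~\ref{cor:transfer}). Meanwhile every adversary incurs constant average error per entry, except with exponentially small probability (Theorems~\ref{thm:irr} and~\ref{thm:irrgauss}).
\end{itemize}

\section{Preliminaries}

This section defines the problem and states the general tool behind our examples. Throughout, $p\ge2$, $n\ge1$ and $\delta\in(0,1/2)$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $p,n,\delta$ or $\beta$. Running times count operations on real numbers.

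\subsection{Perturbed Data and Irrecoverability}

A record is a vector $X\in\Sigma^p$ with unknown law $\mu$ in a known class $\PP$. A known channel $T$ acts on each entry: given $X$, the variables $Y_i\sim T(\cdot\mid X_i)$ are independent. We call $Y$ a \emph{perturbed sample}. We write $\mathbf X$ for a table of $m$ independent records and $\mathbf Y$ for its perturbed version.

\begin{definition}[Data irrecoverability \cite{LH18}]
The data are $(t,\gamma)$-irrecoverable for a distortion $d$ if every randomized adversary $\mathcal A$ satisfies
$\P[d(\mathcal A(\mathbf Y),\mathbf X)>t]\ge\gamma$.
\end{definition}

We allow the adversary to know $\mu$. Anything computed from $\mathbf Y$, including our purified samples, can be published without weakening this guarantee.

\subsection{The Purification Problem}

\begin{definition}[Purification]
An $(m,n,\delta)$-purifier for $\PP$ and $T$ is a randomized map from $m$ perturbed samples to $(\Sigma^p)^n$ whose output law is within total variation $\delta$ of $\mu^{\otimes n}$ for every $\mu\in\PP$.
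\end{definition}

The output law includes the randomness of the input. The error $\delta$ applies jointly to all $np$ output entries.

\subsection{Assumptions}

Our general tool applies when each parameter is a ratio of two local conditional expectations. We verify this property for each example.

\begin{assumption}[Local ratio identities]\label{asm}
There are an integer $K\ge2$ and a finite set $F$ as follows. Each $f\in F$ has a parameter $u_f=u_f(\mu)\in[-K,K]$ and a known nonempty block $B_f\subseteq[p]$ of size at most $K$. Each coordinate belongs to $B_f$ for at most $K$ indices $f$. There are known functions $U_f,V_f$ of $K$ independent perturbed samples, with values in $[-K,K]$, that use only the coordinates in $B_f$. For every $\mu\in\PP$,
\[
\E[U_f\mid\OO_f]=u_f\,\E[V_f\mid\OO_f],\qquad \E[V_f\mid\OO_f]\ge0,\qquad \E V_f\ge 1/K,
\]
where $\OO_f$ consists of all coordinates outside $B_f$ of these perturbed samples.
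\end{assumption}

The factor $\E[V_f\mid\OO_f]$ is unknown and may depend on arbitrarily distant coordinates. This freedom lets us handle low temperatures.

\subsection{Independent Unbiased Estimates at a Constant Rate}

\begin{theorem}\label{thm:coins}
Suppose Assumption~\ref{asm} holds, and let $b\in(0,1]$. There are a constant $C=C(K,b)$ and a polynomial-time algorithm that, for every $\ell\ge1$, uses $C(\ell+\log(p/\delta))$ perturbed samples and returns centers $\uh_f$ and estimates
\[
\ut_{f,j}\in\{\uh_f-b,\ \uh_f+b\}\qquad(f\in F,\ 1\le j\le\ell).
\]
Its output is within total variation $\delta$ of an \emph{ideal output} with two properties:
\begin{enumerate}
\item[(i)] $|\uh_f-u_f|\le b/2$ for every $f$;
\item[(ii)] given the centers, all the $\ut_{f,j}$ are mutually independent, and $\ut_{f,j}$ has mean $u_f$.
\end{enumerate}
\end{theorem}
(All proofs are in Appendix~\ref{app}.)

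The estimates are independent across all parameters, even though the data may have long-range dependence. The theorem is a form of Bernoulli factory \cite{KO94,NP05}. Unlike in the classical setting, the input coins are dependent across parameters, and each carries its own unknown nuisance factor.

\section{Examples}

Let $G$ be a graph on $[p]$ with degrees at most $\Delta$, where $\Delta\ge1$. Write $N(i)$ for the neighbors of $i$ and $N[i]=N(i)\cup\{i\}$. The graph is known until Section~\ref{sec:unknown}. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering\small
\caption{Perturbed samples that suffice for $n$ clean samples, up to constant factors.}\label{tab}
\medskip
\begin{tabular}{llll}
\hline
Model & Perturbation & Samples & Polynomial time\\
\hline
Discrete MRF & any invertible channel & $n+\log(p/\delta)$ & for small constant noise\\
Gaussian MRF & Gaussian, any variance & $n+\log(p/\delta)$ & always\\
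Either, unknown graph & as above & $n+\beta^{-2}\log(p/\delta)$ & as above\\
\hline
\end{tabular}
\end{table}

\subsection{Discrete Markov Random Fields}

Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$, and let $0<\kappa<1/q$. For a strictly positive law $\mu$ write $\mu_i(a\mid x)=\P[X_i=a\mid X_{-i}=x_{-i}]$. The class $\MM(G,\kappa)$ consists of the laws for which every $\mu_i(a\mid x)$ is at least $\kappa$ and depends on $x$ only through $x_{N(i)}$. It allows interactions on all cliques. For example, it contains every Ising model on $G$ with $|h_i|+\sum_j|J_{ij}|\le\lambda$ for all $i$, if $\kappa=1/(1+e^{2\lambda})$. Here $\lambda$ is an arbitrary constant.

Call $T$ \emph{invertible} if the measures $T(\cdot\mid a)$, $a\in\Sigma$, are linearly independent. Examples are randomized response with any nonzero bias, erasure with any probability below one, and additive Gaussian noise of any variance.

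\begin{theorem}[Purification of discrete MRFs]\label{thm:discrete}
For every invertible $T$ there is a constant $C=C(q,\Delta,\kappa,T)$ such that $\MM(G,\kappa)$ has an $(m,n,\delta)$-purifier with
\[
m\le C\bigl(n+\log(p/\delta)\bigr).
\]
\end{theorem}

Invertibility is necessary. Without it, two distinct nearly uniform laws on $\Sigma$ have the same image under $T$, and no number of perturbed samples distinguishes their $p$-fold products.

The idea is as follows. Every such field can be written as
\begin{equation}\label{eq:rep}
\mu(x)\propto\prod_{f\in F}\bigl(1+u_f\chi_f(x)\bigr)
\end{equation}
with known local functions $\chi_f:\Sigma^p\to\{-1,1\}$. Let $\alpha_f$ be the law of an ideal estimate $\ut_{f,j}$. Suppose we attach to a hidden record $X$ conditionally independent variables $W_f$ with
\begin{equation}\label{eq:aux}
\P[W_f=w\mid X]=\alpha_f(w)\,\frac{1+w\chi_f(X)}{1+u_f\chi_f(X)}.
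\end{equation}
These probabilities sum to one because $\alpha_f$ has mean $u_f$. The denominators cancel the unknown factors in \eqref{eq:rep}, so
\begin{equation}\label{eq:post}
\P[X=x\mid W]\propto\prod_{f\in F}\bigl(1+W_f\chi_f(x)\bigr).
\end{equation}
This conditional law is \emph{known}, and a draw from it has unconditional law exactly $\mu$. When $b$ is small, \eqref{eq:aux} depends so weakly on $X$ that it can be simulated from the perturbed sample $Y$.

Such auxiliary variables are classical in Monte Carlo methods \cite{ES88}, where the parameters are known. We use them to remove unknown parameters. Our procedure takes polynomial time apart from the $n$ draws from \eqref{eq:post}. For small noise, a variant makes this last step efficient too.

\begin{theorem}\label{thm:efficient}
There is $\eta=\eta(q,\Delta,\kappa)>0$ with the following property. If $T$ has outputs in $\Sigma$ and $T(a\mid a)\ge1-\eta$ for all $a$, then the bound of Theorem~\ref{thm:discrete} is attained in time polynomial in $p$, $n$ and $\log(1/\delta)$.
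\end{theorem}

\paragraph{Data Irrecoverability.}
Say that $T$ has \emph{overlap} $\omega$ if some probability measure $\nu$ satisfies $T(\cdot\mid a)\ge\omega\nu$ for all $a$. The three channels above have positive overlap whenever their noise is nonzero.

\begin{theorem}\label{thm:irr}
Let $T$ have overlap $\omega$, let $\mu\in\MM(G,\kappa)$, and let $d$ count differing entries. For every $m$, the data are $(t,\gamma)$-irrecoverable with $t=\omega\kappa mp/2$ and $\gamma=1-e^{-\omega\kappa mp/8}$.
\end{theorem}

\subsection{Gaussian Markov Random Fields}

For $\kappa\in(0,1)$, let $\GG(G,\kappa)$ consist of the laws $\N(0,\Theta^{-1})$ with $\kappa I\preceq\Theta\preceq\kappa^{-1}I$ and $\Theta_{ij}=0$ for $j\notin N[i]$. The channel adds $\N(0,\sigma^2)$ noise.

\begin{theorem}[Purification of Gaussian MRFs]\label{thm:gauss}
For every $\sigma>0$ there is a constant $C=C(\Delta,\kappa,\sigma)$ such that $\GG(G,\kappa)$ has a polynomial-time $(m,n,\delta)$-purifier with $m\le C(n+\log(p/\delta))$.
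\end{theorem}

\paragraph{Data Irrecoverability.}
Exact recovery of real numbers is trivially impossible, so we measure squared error.

\begin{theorem}\label{thm:irrgauss}
Let $\mu\in\GG(G,\kappa)$ and let $d$ be the squared Frobenius distance. For every $m$, the data are $(t,\gamma)$-irrecoverable with $t=mp/(2\kappa^{-1}+2\sigma^{-2})$ and $\gamma=1-e^{-mp/11}$.
\end{theorem}

\subsection{Unknown Graphs and Arbitrary Learning Problems}\label{sec:unknown}

Let $\beta\in(0,1]$. A discrete field has \emph{edge strength at least $\beta$} if for every $i$ and $j\in N(i)$ there are a symbol $a$ and configurations $x,x'$, differing only at $j$, with $|\mu_i(a\mid x)-\mu_i(a\mid x')|\ge\beta$. For a Gaussian field we require $|\Theta_{ij}|\ge\beta$ on every edge. Let $\MM_\beta$ and $\GG_\beta$ consist of all such members of $\MM(G,\kappa)$ and $\GG(G,\kappa)$, as $G$ ranges over the graphs with degrees at most $\Delta$.

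\begin{theorem}\label{thm:unknown}
Theorems~\ref{thm:discrete}, \ref{thm:efficient} and~\ref{thm:gauss} hold for $\MM_\beta$ and $\GG_\beta$ with
$m\le C\bigl(n+\beta^{-2}\log(p/\delta)\bigr)$.
\end{theorem}

Recovering the graph takes order $\beta^{-2}\log p$ samples even from clean data; see \cite{SW12} for Ising models. Above that threshold, purification therefore still costs a constant factor. The next statement follows by applying a procedure to the purifier's output.

\begin{corollary}[Transfer of all guarantees]\label{cor:transfer}
Take any class, channel and sample size $m$ from Theorem~\ref{thm:discrete}, \ref{thm:gauss} or~\ref{thm:unknown}. For every procedure $A$ on $n$ clean samples there is a procedure $A'$ on $m$ perturbed samples such that
\[
\bigl|\P_\mu[A'\in E]-\P_\mu[A\in E]\bigr|\le\delta
\]
for every $\mu$ in the class and every measurable set $E$ of outputs.
\end{corollary}

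For instance, $A$ may minimize any regularized loss, convex or not. The set $E$ may consist of the hypotheses with small excess loss, small parameter error, the correct support or the correct signs. For our classes, this gives all the forms of consistency anticipated in \cite{LH18}, with the minimizer applied to purified data. It also preserves, up to $\delta$, the level and power of tests and the coverage of confidence sets.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $q=2$ and $\kappa=1/4$. Let $T$ flip each entry with probability $(1-\rho)/2$, where $\rho\in(0,1)$ is fixed.
\begin{enumerate}
\item[(a)] For every $G$ and every $\delta\le1/8$, each $(m,n,\delta)$-purifier for $\MM(G,\kappa)$ has $m\ge c(n+\log(p/\delta))$, where $c=c(\rho)>0$.
\item[(b)] If $p^{-1/20}\le\beta\le1/2$ and $m\le(\log p)/(70\beta^2)$, then each $(m,1,\delta)$-purifier for $\MM_\beta$ has $\delta\ge1-o(1)$ as $p\to\infty$. This holds already for $\Delta=1$.
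\end{enumerate}
\end{theorem}

For this channel the optimal sample size is thus $\Theta(n+\log(p/\delta))$ when the graph is known. When it is unknown, the optimal size is $\Theta(n+\beta^{-2}\log p)$ for fixed $\delta\le1/8$ and $\beta$ in the stated range. Part (b) also shows that the edge strength condition cannot be dropped. Without it, a single clean sample requires polynomially many perturbed ones.

\section{Concluding Remarks}

For bounded-degree graphical models, constant noise on each attribute makes the records irrecoverable and costs only a constant factor in every statistical task that needs at least logarithmically many samples. Our constants are large. In the discrete case the proof gives a doubly exponential dependence on $\Delta$, and the correct dependence on the degree and the noise level is open. We also assume that the channel is known. Finally, we do not know whether discrete MRFs can be purified in polynomial time when the temperature is low and the noise is large.

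\appendix
\section{Detailed Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:coins}}

Unbiased estimates of probabilities can be negative, so they define only a signed kernel, as in \cite{LBP24}. The next lemma shows that subsampling by a constant factor makes the kernel positive with overwhelming probability. Its induction follows the pattern of the Dobrushin--Shearer argument for independence polynomials; see \cite{SS05}.

\begin{lemma}\label{lem:sub}
For $\lambda\in(0,1]$ and $\Gamma\ge1$ there is $c>0$ as follows. Let $Z_1,\dots,Z_M$ be independent. Let $g_+,g_-,g_0$ be known functions with $|g_v|\le\Gamma$ and $g_++g_-+g_0=1$. Suppose that the unknown numbers $P_k(v)=\E g_v(Z_k)$ satisfy
\[
P_k(v)\ge0\quad\text{and}\quad\sum_{k=1}^M P_k(v)\ge\lambda M\qquad(v\in\{+,-,0\}).
\]
Let $A_k\sim P_k$ be independent, and let $k_1,\dots,k_L$ be uniformly random distinct indices, where $L\le cM$. A polynomial-time algorithm that sees $Z_1,\dots,Z_M$ can output a sequence within total variation $3e^{-cM}$ of $(A_{k_1},\dots,A_{k_L})$.
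\end{lemma}

\begin{proof}
For $v\in\{+,-,0\}^L$ and $S\subseteq[L]$ define
\[
R(S)=\sum_{\substack{k:S\to[M]\\ \text{injective}}}\ \prod_{j\in S}g_{v_j}(Z_{k(j)}),
\qquad
Q(v)=\frac{R([L])}{M(M-1)\cdots(M-L+1)},
\]
with $R(\emptyset)=1$. Then $\sum_vQ(v)=1$ and $\sum_v|Q(v)|\le(3\Gamma)^L$. By independence, $\E Q(v)$ is exactly the probability that $(A_{k_1},\dots,A_{k_L})=v$.

Let $\mathcal E$ be the event that $\sum_kg_a(Z_k)\ge\lambda M/2$ for all three letters $a$. Hoeffding's inequality gives $\P[\mathcal E^c]\le3e^{-\lambda^2M/(8\Gamma^2)}$. We claim that on $\mathcal E$, if $L\le\lambda^2M/(32\Gamma^2)$, then
\begin{equation}\label{eq:ind}
R(S)\ge\frac{\lambda M}{4}\,R(S\setminus\{j\})>0\qquad\text{for all }j\in S\subseteq[L].
\end{equation}

Put $S'=S\setminus\{j\}$ and $s(D)=\sum_k\prod_{l\in D}g_{v_l}(Z_k)$. In the sum defining $R(S)$, let $k(j)$ range freely and subtract the terms where it equals $k(l)$ for some $l\in S'$. Such an $l$ is unique, and in these terms the factors for $j$ and $l$ merge into one. Repeating this step with the merged factor gives
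\[
R(S)=\sum_{D\subseteq S'}(-1)^{|D|}\,|D|!\;s(D\cup\{j\})\,R(S'\setminus D).
\]
By induction on $|S|$, we have $0<R(S'\setminus D)\le(4/(\lambda M))^{|D|}R(S')$. Also $|s(D\cup\{j\})|\le M\Gamma^{|D|+1}$ and $t!\binom{|S'|}{t}\le L^t$. Since $4L\Gamma/(\lambda M)\le\lambda/(8\Gamma)\le1/2$,
\[
\frac{R(S)}{R(S')}\ge\frac{\lambda M}{2}-M\Gamma\sum_{t\ge1}\Bigl(\frac{4L\Gamma}{\lambda M}\Bigr)^t\ge\frac{\lambda M}{4}.
\]
This proves \eqref{eq:ind}, so $Q$ is a probability distribution on $\mathcal E$.

The algorithm samples from $Q$ on $\mathcal E$ and returns a fixed sequence otherwise. The total variation between its output law and $\E Q$ is at most $(3\Gamma)^L\P[\mathcal E^c]$. This is at most $3e^{-cM}$ when $c$ is small enough.

For the running time, the first $l$ letters under $Q$ have probability $R([l])/(M\cdots(M-l+1))$. If their counts are $l_+,l_-,l_0$, then $R([l])$ is $l_+!\,l_-!\,l_0!$ times the coefficient of $z_+^{l_+}z_-^{l_-}z_0^{l_0}$ in $\prod_k(1+\sum_az_ag_a(Z_k))$. This polynomial in three variables can be expanded in polynomial time, and the letters can then be sampled in order.
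\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coins}]
Note that $|F|\le Kp$. Divide the samples into groups of $K$.

\emph{Centers.} Use $C\log(p/\delta)$ groups, and let $\uh_f$ be the ratio of the empirical means of $U_f$ and $V_f$. We have $\E U_f=u_f\E V_f$ and $\E V_f\ge1/K$. By Hoeffding's inequality and a union bound, (i) holds with probability at least $1-\delta/2$. Condition on centers that satisfy (i).

\emph{One parameter.} Fix $f$ and take a batch of $M$ new groups $Z_1,\dots,Z_M$. Define
\[
g_\pm=\frac1{4K}\Bigl(V_f\pm\frac{U_f-\uh_fV_f}{b}\Bigr),\qquad g_0=1-\frac{V_f}{2K}.
\]
These functions sum to one and are bounded by $\Gamma=(K+3)/b$. Let $\OO$ consist of all coordinates outside $B_f$ in the batch. Given $\OO$, the groups are still independent. By Assumption~\ref{asm},
\[
\E[g_\pm(Z_k)\mid\OO]=\pi_k\alpha_\pm,\qquad\E[g_0(Z_k)\mid\OO]=1-\pi_k,
\]
where
\[
\pi_k=\frac{\E[V_f(Z_k)\mid\OO]}{2K}\in\Bigl[0,\frac12\Bigr],
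\qquad
\alpha_\pm=\frac12\Bigl(1\pm\frac{u_f-\uh_f}{b}\Bigr)\in\Bigl[\frac14,\frac34\Bigr].
\]
The $\pi_k$ are i.i.d.\ with mean at least $1/(2K^2)$. Except with probability $e^{-cM}$, their average is at least $1/(4K^2)$. For such $\OO$, Lemma~\ref{lem:sub} applies conditionally, with $\lambda=1/(16K^2)$ and $L=\lfloor cM\rfloor$.

Consider the target sequence of the lemma. Given its indices and the positions of its zeros, the nonzero letters are i.i.d.\ with law $\alpha=(\alpha_+,\alpha_-)$. \emph{This law does not depend on $\OO$.} Except with probability $Ce^{-cM}$, at least $\lambda M$ of the $A_k$ are nonzero, and at least $\lambda L/2$ of the selected letters are nonzero. Here we use Hoeffding's inequality for independent variables and for sampling without replacement \cite{H63}.

Take $M=C(\ell+\log(p/\delta))$, so that $\lambda L/2\ge\ell$. Keep the first $\ell$ nonzero letters of the algorithm's output, padding arbitrarily if there are too few. Call this string $\Xi_f$. We have shown that
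\begin{equation}\label{eq:cond}
\E\,\mathrm{TV}\bigl(\mathrm{Law}(\Xi_f\mid\OO),\ \alpha^{\otimes\ell}\bigr)\le Ce^{-cM}.
\end{equation}
Turn each letter $\pm$ into the estimate $\uh_f\pm b$. Under $\alpha$ its mean is $u_f$.

\emph{All parameters.} As in Besag's coding method \cite{B74}, color $F$ so that blocks of the same color are disjoint. Each block meets fewer than $K^2$ others, so $K^2$ colors suffice. Use a separate batch for each color and separate internal randomness for each $f$.

For fixed $f$, every string $\Xi_{f'}$ with $f'\ne f$ is a function of $\OO$ and of randomness independent of the batch and internal randomness used for $f$. By convexity of total variation, \eqref{eq:cond} remains true if we condition on any collection of these strings instead of on $\OO$. Now replace the strings by independent ideal ones, one at a time. The joint law changes by at most $|F|Ce^{-cM}\le\delta/2$.
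\end{proof}

\subsection{Proof of Theorem~\ref{thm:discrete}}

\begin{proof}
\emph{Step 1: inverting one entry.} The linear map $h\mapsto(\int h\,dT(\cdot\mid a))_{a\in\Sigma}$ sends bounded functions onto $\R^q$. Otherwise a nonzero vector orthogonal to its image would contradict invertibility. Hence there are bounded functions $h_a$ with
\[
\E[h_a(Y_i)\mid X_i]=\one[X_i=a],\qquad\sum_ah_a=1.
\]
The second condition is arranged by setting $h_0=1-\sum_{a\ne0}h_a$. Put $H=\sup_y\sum_a|h_a(y)|$.

\emph{Step 2: parameters.} We use the canonical Hammersley--Clifford expansion \cite{B74}. Consider pairs $f=(S,a)$ with $\emptyset\ne S\subseteq[p]$ and $a\in(\Sigma\setminus\{0\})^S$. For $A\subseteq S$, let $a^A\in\Sigma^p$ equal $a$ on $A$ and $0$ elsewhere. M\"obius inversion gives
\[
\log\mu(x)=\log\mu(0)+\sum_f\theta_f\one[x_S=a],\qquad
\theta_f=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\log\mu(a^A).
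\]
Choose $i\in S$ and put $S'=S\setminus\{i\}$. Pairing $A$ with $A\cup\{i\}$ gives
\[
e^{\theta_f}=\frac{P_+}{P_-},\qquad P_\pm=\prod_{A\subseteq S'}\mu_i(c_A^\pm\mid a^A).
\]
Here $(c_A^+,c_A^-)$ is $(a_i,0)$ if $|S'\setminus A|$ is even and $(0,a_i)$ otherwise. If some $j\in S'$ is not adjacent to $i$, the factors for $A$ and $A\cup\{j\}$ cancel in the ratio. Thus $\theta_f=0$ unless $S$ is a clique.

Let $F$ be the set of pairs in which $S$ is a clique. Each vertex belongs to $S$ for at most $D=q^{\Delta+1}$ of them. Define
\[
\chi_f(x)=2\cdot\one[x_S=a]-1,\qquad u_f=\frac{P_+-P_-}{P_++P_-},\qquad\kappa_0=\kappa^{2^\Delta}.
\]
Since $(1+u_f)/(1-u_f)=e^{\theta_f}$, the representation \eqref{eq:rep} holds. Since $P_\pm\in[\kappa_0,1]$, we have $|u_f|\le1-\kappa_0$.

\emph{Step 3: Assumption~\ref{asm}.} With $i$ as above, let $B_f=N[i]$. Take one perturbed sample $Y^A$ for each $A\subseteq S'$, with hidden record $X^A$, and set
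\[
E_\pm=\prod_{A\subseteq S'}\Bigl(h_{c_A^\pm}(Y_i^A)\prod_{j\in N(i)}h_{a_j^A}(Y_j^A)\Bigr).
\]
Given $\OO_f$, the factors for different $A$ are independent. By Step 1 and the Markov property, the factor for $A$ has conditional mean
\[
\P\bigl[X_i^A=c_A^\pm,\ X^A_{N(i)}=a^A_{N(i)}\bigm|\OO_f\bigr]
=\mu_i(c_A^\pm\mid a^A)\;\P\bigl[X^A_{N(i)}=a^A_{N(i)}\bigm|\OO_f\bigr].
\]
Hence $\E[E_\pm\mid\OO_f]=P_\pm\Pi$ for a common factor $\Pi\ge0$ with $\E\Pi\ge\kappa_0^\Delta$. So $U_f=E_+-E_-$ and $V_f=E_++E_-$ satisfy Assumption~\ref{asm}, with $K$ depending only on $q,\Delta,\kappa,H$.

\emph{Step 4: independent views of one record.} This step uses the principle that a sufficiently noisy channel can be simulated from a given one; compare \cite{KOV15}. For use in Theorem~\ref{thm:efficient}, we include a side channel $T'$ from $\Sigma$ to a finite set. We require that
\begin{equation}\label{eq:side}
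\sum_ah_a(y)\,T'(y'\mid a)\ge c_0>0\qquad\text{for all }y,y'.
\end{equation}
For the present theorem, let $T'$ have a single output, so that $c_0=1$.

Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)^D-1\le c_0/H$. Let $F_i$ be the set of $f=(S,a)\in F$ with $i\in S$. For $z\in\{-1,1\}^{F_i}$ and $x_i\in\Sigma$ define
\[
L(z\mid x_i)=\prod_{f=(S,a)\in F_i}\frac{1+\varepsilon z_f\one[x_i=a_i]}{2}.
\]
Then $|2^{|F_i|}L(z\mid x_i)-1|\le c_0/H$. By \eqref{eq:side}, the numbers
\[
\sum_{x_i\in\Sigma}h_{x_i}(Y_i)\,T'(y'\mid x_i)\,L(z\mid x_i)
\]
are nonnegative. They sum to one over $(y',z)$. Draw $(Y_i',(Z_{i,f})_{f\in F_i})$ from this distribution, independently for each $i$. By Step 1, its law given $X$ is $T'(\cdot\mid X_i)\otimes L(\cdot\mid X_i)$. Set
\[
\ct_f=2\prod_{i\in S}\frac{Z_{i,f}}{\varepsilon}-1.
\]
Given $X$, the variables $\ct_f$ and $Y_i'$ are all independent. Moreover $\E[\ct_f\mid X]=\chi_f(X)$ and $|\ct_f|\le\Gamma_0$, where $\Gamma_0=3\varepsilon^{-\Delta-1}$.

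\emph{Step 5: the auxiliary variables.} Let $b=\kappa_0/(4\Gamma_0)$. Suppose for now that we have an unlimited ideal output of Theorem~\ref{thm:coins}, independent of the variables in Step 4. Condition on its centers, and let $\alpha_f$ be the law of $\ut_{f,j}$. Every estimate has absolute value at most $1-\kappa_0+3b/2\le1-\kappa_0/2$.

For each $f$, repeat the following trial until it succeeds. Take two unused estimates $w,w'$ of $u_f$, and accept $W_f=w$ with probability
\[
\frac{1-ww'+(w-w')\ct_f}{3}.
\]
This number lies in $[0,1]$, because $\kappa_0/2\le1-ww'\le2$ and $|(w-w')\ct_f|\le2b\Gamma_0=\kappa_0/2$. The estimates are independent with mean $u_f$. So a trial succeeds with probability $(1-u_f^2)/3\ge\kappa_0/3$, \emph{whatever the value of $\ct_f$}. Therefore
\[
\P[W_f=w\mid\ct_f]=\alpha_f(w)\,\frac{1-wu_f+(w-u_f)\ct_f}{1-u_f^2}.
\]
This is affine in $\ct_f$, so averaging given $X$ replaces $\ct_f$ by $\chi_f(X)$. For $\chi=\pm1$ we have
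\[
1-wu+(w-u)\chi=(1+w\chi)(1-u\chi),\qquad 1-u^2=(1+u\chi)(1-u\chi).
\]
Hence \eqref{eq:aux} holds. Given $X$, the variables $W_f$ and $Y_i'$ are all independent.

\emph{Step 6: the output.} By \eqref{eq:rep} and \eqref{eq:aux},
\begin{equation}\label{eq:fullpost}
\P[X=x\mid W,Y']\propto\prod_iT'(Y_i'\mid x_i)\prod_f\bigl(1+W_f\chi_f(x)\bigr).
\end{equation}
The algorithm knows the right side and outputs a draw $X'$ from it. Then $(X',W,Y')$ has the same law as $(X,W,Y')$, so $X'\sim\mu$.

Apply Steps 4--6 to $n$ independent perturbed samples, always taking unused estimates. The outputs have law exactly $\mu^{\otimes n}$. By a binomial tail bound and a union bound over $F$, with probability at least $1-\delta/2$ no parameter needs more than $\ell=C(n+\log(p/\delta))$ estimates.

Finally, obtain these $\ell$ estimates from Theorem~\ref{thm:coins}, using separate samples and error $\delta/2$. Return a fixed output if the estimates run out or a step is undefined. The total error is at most $\delta$, and the number of samples is at most $C(n+\log(p/\delta))$.
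\end{proof}

\subsection{Proof of Theorem~\ref{thm:efficient}}

\begin{proof}
View $T$ as a row-stochastic matrix. For $\eta<1/2$ it is strictly diagonally dominant, so we can take $h_a(y)=(T^{-1})_{y,a}$. Let $Q$ be the channel that replaces its input by a uniform symbol with probability $\eta$. In Step 4 use $T'=TQ$. The left side of \eqref{eq:side} then equals $Q_{y,y'}\ge\eta/q$. Only the draws from \eqref{eq:fullpost} remain to be implemented.

We have $T'(a\mid a)\ge1-2\eta$, and every factor $1+W_f\chi_f$ lies in $[\kappa_0/2,2]$. Under \eqref{eq:fullpost}, the conditional probability that $x_i\ne Y_i'$, given any values of the other coordinates, is therefore at most
\[
q\Bigl(\frac4{\kappa_0}\Bigr)^D\frac{2\eta}{1-2\eta}.
\]
Choose $\eta$ so that this is at most $1/(2\Delta)$. Then changing a neighbor of $i$ changes the conditional law of $x_i$ by at most $1/(2\Delta)$ in total variation. Changing any other vertex has no effect.

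Run Glauber dynamics, which resamples a uniformly random coordinate at each step. Two configurations at Hamming distance one can be coupled so that their expected distance after a step is at most $1-1/p+1/(2p)$. By path coupling \cite{BD97}, the total variation error after $t$ steps is at most $pe^{-t/(2p)}$. Take $t=\lceil2p\log(2np/\delta)\rceil$ for each draw, and run the rest of the procedure with error $\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:irr}}

\begin{proof}
Write $T=\omega\nu+(1-\omega)T_1$. Thus each entry is independently \emph{hidden} with probability $\omega$, and a hidden entry is reported as an independent draw from $\nu$. Condition on the set of hidden positions, the true values at the other positions, $\mathbf Y$, and the adversary's randomness. The guess is now fixed. The hidden entries follow $\mu^{\otimes m}$ conditioned on the other entries.

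Reveal the hidden entries one at a time. At each step every symbol has conditional probability at least $\kappa$, so the guess is wrong with probability at least $\kappa$. The number of errors therefore stochastically dominates $\mathrm{Bin}(mp,\omega\kappa)$. The Chernoff bound completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

We first derive ratio identities. They combine Gaussian integration by parts, as in score matching \cite{H05}, with a multilinear form of Cramer's rule.

\begin{lemma}\label{lem:cramer}
Fix $i$, and let $B=N[i]$ and $r=|B|$. There are known functions $V\in\R$ and $U\in\R^B$ of $r$ perturbed samples, bounded by a constant and using only coordinates in $B$, such that
\[
\E[U\mid\OO]=\Theta_{B,i}\,\E[V\mid\OO],\qquad\E[V\mid\OO]\ge0,\qquad\E V\ge c.
\]
Here $\OO$ consists of the coordinates of these samples outside $B$.
\end{lemma}

\begin{proof}
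Let $\varphi(x)=\exp(-\|x_B\|^2/(2+2\sigma^2))$. Then
\[
\E\bigl[e^{-\|Y_B\|^2/2}\bigm|X=x\bigr]=(1+\sigma^2)^{-r/2}\varphi(x).
\]
Differentiation commutes with Gaussian convolution. The derivatives of $\varphi$ of order at most two span all products of $\varphi$ with a polynomial of degree at most two in $x_B$. So each such product has a bounded unbiased estimator based on $Y_B$. Let $\widehat M_k$ and $\widehat c_k$ be these estimators, computed from sample $k$, for the matrix $\varphi x_Bx_B^\top$ and the vector $\partial_i(\varphi x_B)$.

Since $(\Theta x)_i=x_B^\top\Theta_{B,i}$, integration by parts in $x_i$ gives
\[
\E[\varphi X_BX_B^\top\mid X_{-i}]\,\Theta_{B,i}=\E[\partial_i(\varphi X_B)\mid X_{-i}].
\]
The perturbed coordinates outside $B$ depend only on $X_{-i}$ and independent noise. Hence $M_k=\E[\widehat M_k\mid\OO]$ and $c_k=\E[\widehat c_k\mid\OO]$ satisfy $M_k\Theta_{B,i}=c_k$. For indeterminates $z_1,\dots,z_r$ it follows that
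\begin{equation}\label{eq:cramer}
\operatorname{adj}\Bigl(\sum_kz_kM_k\Bigr)\sum_kz_kc_k=\det\Bigl(\sum_kz_kM_k\Bigr)\,\Theta_{B,i}.
\end{equation}

Let $U$ and $V$ be the coefficients of $z_1\cdots z_r$ in $\operatorname{adj}(\sum_kz_k\widehat M_k)\sum_kz_k\widehat c_k$ and in $\det(\sum_kz_k\widehat M_k)$, respectively. Both are linear in each pair $(\widehat M_k,\widehat c_k)$, and these pairs are independent given $\OO$. Taking conditional expectations therefore removes the hats, and \eqref{eq:cramer} gives the first claim.

The same multilinearity gives
\[
\E[V\mid\OO]=\E\Bigl[\det(X_B^1,\dots,X_B^r)^2\prod_k\varphi(X^k)\Bigm|\OO\Bigr]\ge0,
\qquad
\E V=r!\,\det\E[\varphi X_BX_B^\top].
\]
The last expression is a positive continuous function of the covariance of $X_B$, whose eigenvalues lie in $[\kappa,1/\kappa]$. By compactness it is at least a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
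\emph{Step 1: parameters.} Let $f$ range over the vertices and edges of $G$. Put $v_i=e_i$ and $v_{ij}=(e_i+e_j)/\sqrt2$. Then
\[
\Theta=\sum_f\theta_fv_fv_f^\top,\qquad\theta_{ij}=2\Theta_{ij},\qquad\theta_i=\Theta_{ii}-\sum_{j\in N(i)}\Theta_{ij}.
\]
Each $\theta_f$ is a known linear function of one column of $\Theta$. By Lemma~\ref{lem:cramer}, these parameters satisfy Assumption~\ref{asm} with some functions $U_f,V_f$.

Let $s^2=(\Delta+1)\sigma^2$ and $d_0=1/(4s^2)$. From $C\log(p/\delta)$ samples, the centers of Theorem~\ref{thm:coins} give $\widehat\theta_f$ with $|\widehat\theta_f-\theta_f|\le d_0/2$ for all $f$, except with probability $\delta/3$. Condition on such centers, and define
\[
d_f=\widehat\theta_f+d_0-\theta_f,\qquad u_f=\frac1{d_f},\qquad u_f'=\frac1{1-s^2d_f}.
\]
Note that $s^2d_f\in[1/8,3/8]$. The known function $D_f=(\widehat\theta_f+d_0)V_f-U_f$ satisfies $\E[D_f\mid\OO_f]=d_f\E[V_f\mid\OO_f]$. So $u_f$ and $u_f'$ satisfy Assumption~\ref{asm}, with the pairs of functions $(V_f,D_f)$ and $(V_f,V_f-s^2D_f)$.

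Let $b=s^2/(2+2s^2)$. As before, suppose first that we have unlimited ideal estimates of these parameters, and condition on their centers $\uh_f,\uh_f'$.

\emph{Step 2: sampling a Gaussian with unknown parameters.} Fix $f$ and drop it from the notation. Let $\tau=d(1-s^2d)$. For a given $\zeta\in[-1,1]$, we show how to sample exactly from $\N(d\zeta,\tau)$. Since $1/\tau=u+s^2u'$ and $d/\tau=u'$, its density is proportional to
\[
\exp\bigl(u\phi_1(w)+u'\phi_2(w)\bigr),\qquad\phi_1(w)=-\frac{w^2}2,\quad\phi_2(w)=\zeta w-\frac{s^2w^2}2.
\]
Let $\psi(w)=s^2(1+w^2)/2$, so that $b(|\phi_1|+|\phi_2|)\le\psi$. Propose $w$ from the density proportional to $\exp(\uh\phi_1+\uh'\phi_2+\psi)$. This is a known Gaussian with precision
\[
\uh+s^2\uh'-s^2\ \ge\ \tfrac83s^2-\tfrac14s^2-s^2\ >\ s^2.
\]
Its mean and variance are bounded by constants.

To decide on acceptance we use the Poisson coin of \cite{BPR06}. Toss a $\mathrm{Poisson}(2\psi(w))$ number of coins. Each coin uses new estimates $\ut,\ut'$ and lands heads with probability
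\[
\frac{\psi(w)-(\ut-\uh)\phi_1(w)-(\ut'-\uh')\phi_2(w)}{2\psi(w)}\in[0,1].
\]
Accept $w$ if no coin lands heads. The estimates are independent and unbiased, so this has probability
\[
\exp\bigl(-\psi+(u-\uh)\phi_1+(u'-\uh')\phi_2\bigr)\ \ge\ e^{-2\psi}.
\]
The first accepted proposal thus has the required law.

Each proposal is accepted with probability at least a constant. The number $N$ of coins that it uses satisfies $\E e^{tN}=\E e^{2\psi(w)(e^t-1)}\le2$ for a small constant $t>0$. Both bounds are uniform in $\zeta$.

For an arbitrary $\xi\in\R$, let $J=1+\lfloor\xi^2\rfloor$. Make $J$ independent draws with $\zeta=\xi/\sqrt J$, and divide their sum by $\sqrt J$. The result has law $\N(d\xi,\tau)$.

\emph{Step 3: the auxiliary variables.} Take a new perturbed sample $Y$ with hidden record $X$, and apply Gaussian cloning as in \cite{BBH18}. For each $i$, draw independent standard normal variables $g_1,\dots,g_{\Delta+1}$ with average $\bar g$. Given $X$, the variables $Y_i+s(g_l-\bar g)$ are independent with law $\N(X_i,s^2)$. Assign a different copy to each vertex or edge $f$ that contains $i$. This yields variables
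\[
\xi_f\sim\N(\langle v_f,X\rangle,s^2),
\]
which are independent given $X$. By Step 2, draw $W_f\sim\N(d_f\xi_f,\ d_f-s^2d_f^2)$. Given $X$, the $W_f$ are independent and
\[
W_f\sim\N(d_f\langle v_f,X\rangle,\ d_f).
\]

\emph{Step 4: the output.} These are Hubbard--Stratonovich variables \cite{H59}. Expanding the squares shows that the density of $X$ given $W$ is proportional to
\[
\exp\Bigl(-\frac12x^\top\Theta_0x+\sum_fW_f\langle v_f,x\rangle\Bigr),
\qquad
\Theta_0=\Theta+\sum_fd_fv_fv_f^\top=\sum_f(\widehat\theta_f+d_0)v_fv_f^\top.
\]
The matrix $\Theta_0$ is positive definite and known. Output a draw from $\N(\Theta_0^{-1}\sum_fW_fv_f,\ \Theta_0^{-1})$. Its unconditional law is $\mu$. Repeating Steps 3 and 4 on $n$ independent samples gives exactly $\mu^{\otimes n}$.

\emph{Step 5: the number of estimates.} Put $k=n+\log(p/\delta)$ and fix $f$. The $n$ values of $\xi_f$ are independent centered Gaussians of variance at most $1/\kappa+s^2$. A chi-square tail bound shows that their values of $J$ sum to at most $C_1k$. A binomial tail bound shows that $C_1k$ acceptances take at most $C_2k$ proposals. The bound $\E e^{tN}\le2$ holds conditionally on the past, so $C_2k$ proposals use more than $C_3k$ coins with probability at most $2^{C_2k}e^{-tC_3k}$.

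Choose $C_1,C_2,C_3$ in this order. The three failure probabilities, summed over the at most $(\Delta+1)p$ indices $f$, can then be made at most $\delta/3$. Finally, supply $\ell=\lceil C_3k\rceil$ estimates by Theorem~\ref{thm:coins}, with error $\delta/3$. Return a fixed output if a budget is exceeded or a step is undefined. The procedure takes polynomial time, uses at most $Ck$ samples, and has error at most $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:irrgauss}}

\begin{proof}
Let $\lambda=1/(\kappa^{-1}+\sigma^{-2})$. Given $\mathbf Y$, the records are independent Gaussians with covariance $(\Theta+\sigma^{-2}I)^{-1}\succeq\lambda I$. The adversary's error therefore has the law of $\sqrt\lambda\,(g+a)$, where $g$ is standard normal in $\R^{mp}$ and $a$ is independent of $g$. Since $\E e^{-\|g+a\|^2/2}\le2^{-mp/2}$, Markov's inequality gives
\[
\P\bigl[\|g+a\|^2\le mp/2\bigr]\le e^{mp/4}\,2^{-mp/2}\le e^{-mp/11}.\qedhere
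\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}

\begin{proof}
It suffices to recover $G$ from separate samples with probability $1-\delta/2$. We use a neighborhood search in the style of \cite{BMS13}.

Fix $i$. For $A\subseteq[p]\setminus\{i\}$ with $|A|\le2\Delta$ and for $j\in A$, define an influence $I(j,A)$. In the discrete case it is the largest change in any $\P[X_i=a\mid X_A=x_A]$ caused by changing $x_j$. In the Gaussian case it is $1/\kappa$ times the absolute coefficient of $X_j$ in $\E[X_i\mid X_A]$. If $A\supseteq N(i)$, then $I(j,A)\ge\beta$ for $j\in N(i)$, and $I(j,A)=0$ for all other $j$.

In the discrete case, products of the functions $h_a$ are bounded unbiased estimators of the marginal probabilities of at most $2\Delta+1$ coordinates. In the Gaussian case, the entries of $YY^\top-\sigma^2I$ are sub-exponential unbiased estimators of the covariances. By Hoeffding's or Bernstein's inequality, $C\beta^{-2}\log(p/\delta)$ samples estimate all these quantities within $c\beta$, with probability $1-\delta/2$. The marginal probabilities are at least $\kappa^{2\Delta+1}$, and covariance submatrices have eigenvalues in $[\kappa,1/\kappa]$. So for small $c$, all plug-in influences are accurate within $\beta/3$.

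Say that a set $A_0\subseteq[p]\setminus\{i\}$ of size at most $\Delta$ \emph{passes} if the estimate of $I(j,A)$ is below $\beta/2$ for all $A\supseteq A_0$ as above and all $j\in A\setminus A_0$. The set $N(i)$ passes. A set that does not contain $N(i)$ fails, as witnessed by $A=A_0\cup N(i)$. Hence $N(i)$ is the unique smallest passing set. The search examines $p^{O(\Delta)}$ sets.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Identify $\Sigma$ with $\{-1,1\}$, so that $\E[Y_i\mid X_i]=\rho X_i$. Both parts use the following lemma.

\begin{lemma}\label{lem:block}
Let $\vartheta$ be a random parameter of a law $\mu_\vartheta$ on a block of coordinates, and let $s(\vartheta,x)\in[-1,1]$ be a score. Put $s^*=\E s(\vartheta,X)$, where $X\sim\mu_\vartheta$. Suppose that $g>0$ and that every $\widehat x$ computed from $m$ perturbed samples of the block has $\E s(\vartheta,\widehat x)\le s^*-g$. Then every $(m,1,\delta)$-purifier for the products $\mu_{\vartheta_1}\otimes\dots\otimes\mu_{\vartheta_L}$ satisfies
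\[
\delta\ge\frac g2\qquad\text{and}\qquad\delta\ge1-\frac{12}{g^2L}.
\]
\end{lemma}

\begin{proof}
Draw the $\vartheta_l$ independently. Let $S$ and $\widehat S$ be the total scores of a clean sample and of the purifier's output $\widehat x$. Their laws are within total variation $\delta$. We have $\E S=Ls^*$ and $\operatorname{Var}S\le L$.

Given $\mathbf Y$ and $\widehat x$, the parameters $\vartheta_l$ are independent, and the law of $\vartheta_l$ depends only on the data in block $l$. The variables $a_l=\max_x\E[s(\vartheta_l,x)\mid\mathbf Y]$ are i.i.d.\ in $[-1,1]$, with mean at most $s^*-g$. Moreover,
\[
\widehat S\le\sum_la_l+\sum_l\Bigl(s(\vartheta_l,\widehat x_l)-\E[s(\vartheta_l,\widehat x_l)\mid\mathbf Y,\widehat x]\Bigr).
\]
The two sums are uncorrelated and each has variance at most $L$. Comparing expectations gives $gL\le2L\delta$. Chebyshev's inequality gives
\[
\P[S\le L(s^*-g/2)]\le\frac4{g^2L},\qquad\P[\widehat S>L(s^*-g/2)]\le\frac8{g^2L},
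\]
which proves the second bound.
\end{proof}

\begin{proof}[Proof of part (a)]
The class contains every product law with coordinate means in $[-1/2,1/2]$. Two such laws are at total variation at least $1/2$, so $\delta\le1/8$ forces $m\ge1$.

Compare the uniform law with the product law whose first coordinate has mean $t=1/(8\sqrt m)$ and whose other coordinates are uniform. By Pinsker's inequality, the laws of $m$ perturbed samples are within total variation $1/8$. So the laws of $n$ clean samples are within $1/8+2\delta\le3/8$. Thresholding the sample mean shows that this distance is at least $1-2e^{-nt^2/8}$. Hence $m\ge cn$.

Next, use blocks of one coordinate. Let $t_j=j/(2m)$ for $0\le j\le m$. Let $c_j$ be the Lagrange weights for which $\sum_jc_jP(\rho t_j)=P(1)$ for all polynomials $P$ of degree at most $m$. Then
\[
Z:=\sum_j|c_j|\le\sum_j\frac{(2m/\rho)^m}{j!\,(m-j)!}\le\Bigl(\frac{4e}\rho\Bigr)^m.
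\]
Choose the mean $t_j$ with probability $|c_j|/Z$, and use the score $\operatorname{sign}(c_j)\,x$. A clean sample has expected score $\sum_jc_jt_j/Z=1/(\rho Z)$.

When the true mean is $t$, any estimator $\widehat x\in\{-1,1\}$ has expectation $P(\rho t)$ for a polynomial $P$ of degree at most $m$. Here $P(1)\le1$, since $P(1)$ is the expected output on the all-ones input. The expected score of the estimator is therefore at most $1/Z$. Lemma~\ref{lem:block} applies with $L=p$ and $g=(1/\rho-1)(\rho/(4e))^m$. Since $m\ge1$, its two conclusions give $m\ge c\log(1/\delta)$ and $m\ge c\log p$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $B=\lfloor\sqrt p\rfloor$. Use $L=\lfloor p/(2B)\rfloor$ blocks, each with $B$ left and $B$ right coordinates. Leftover coordinates are uniform and can be ignored.

In each block choose a left coordinate $i$, a right coordinate $j$ and a sign $\epsilon$ uniformly. The block has density $1+\epsilon\beta x_ix_j$ with respect to the uniform law. The resulting field belongs to $\MM_\beta$ with $\Delta=1$. Use the score $\epsilon x_ix_j$, so that $s^*=\beta$.

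Put $\tau=\rho^2\beta$, and let $\E_0$ denote expectation when the perturbed data are uniform. The perturbed data have likelihood ratio $\prod_{k=1}^m(1+\epsilon\tau y_i^ky_j^k)$. Writing $y_i^I=\prod_{k\in I}y_i^k$, define the $B\times B$ matrix
\[
R_{ij}=\frac12\sum_{\epsilon=\pm1}\epsilon\prod_{k=1}^m(1+\epsilon\tau y_i^ky_j^k)=\sum_{I\subseteq[m],\ |I|\text{ odd}}\tau^{|I|}\,y_i^Iy_j^I.
\]
Every estimator has expected score
\begin{equation}\label{eq:score}
\frac1{B^2}\,\E_0\sum_{i,j}\widehat x_iR_{ij}\widehat x_j\ \le\ \frac{\E_0\|R\|}{B}\ \le\ \Bigl(\frac{\E_0\|RR^\top\|}{B^2}\Bigr)^{1/2},
\end{equation}
where $\|\cdot\|$ is the operator norm.

Let $\phi_i=(\tau^{|I|}y_i^I)_{|I|\text{ odd}}$ and $\Lambda=e^{7m\tau^2}$. Then
\[
\E_0R_{ij}^4\le(1+6\tau^2+\tau^4)^m\le\Lambda,\qquad\|\phi_i\|_2^4\le(1+\tau^2)^{2m}\le\Lambda.
\]
Given the left data, entry $(i,i')$ of $RR^\top/B$ is an average of $B$ independent terms with mean $\Psi_{ii'}=\langle\phi_i,\phi_{i'}\rangle$. Summing their variances gives $\E_0\|RR^\top/B-\Psi\|_F^2\le B\Lambda$.

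The matrix $\Psi/B$ has the same norm as $B^{-1}\sum_i\phi_i\phi_i^\top$. The mean of the latter is diagonal, with entries at most $\tau^2$. Its expected squared Frobenius distance from this mean is at most $\Lambda/B$. Together these bounds give
\[
\frac{\E_0\|RR^\top\|}{B^2}\le\tau^2+2\sqrt{\Lambda/B}.
\]

The bound on $m$ implies $\Lambda\le p^{1/10}$, so $\sqrt{\Lambda/B}=O(p^{-1/5})=o(\beta^2)$. By \eqref{eq:score}, every estimator has expected score at most $(\rho^2+o(1))\beta$. For large $p$, Lemma~\ref{lem:block} therefore applies with $g=(1-\rho^2)\beta/2$. Since $g^2L\to\infty$, we obtain $\delta\ge1-o(1)$.
\end{proof}

\end{document}
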